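# The Size of the Efficient Frontier for Indirect Covering Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a tree with $n$ nodes, the efficient frontier of the anchored Maximal Indirect Covering Tree problem has at most $n$ extreme points. We study how far this extends to other networks. On fans, which consist of a path and one further node, the worst case is $n^{\Theta(\log n)}$. On series-parallel networks with no cycle of more than ten arcs, cut nodes being allowed, it is $n^{\Theta(\log n/\log\log n)}$. Over the 2-connected members of a minor-closed class, it is polynomial if and only if the class omits some fan, and is otherwise $n^{\Theta(\log n)}$, $2^{n^{1/2+o(1)}}$ or $2^{n^{1-o(1)}}$.

**Key Words:** location, tree covering, efficient frontier, parametric optimization, graph minors.

**AMS subject classification:** 90B80, 90C29, 90C35, 05C83.

## 1 Introduction

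Covering models for tree-shaped facilities set the population served against the length built. Hutson and ReVelle (1989, 1993) formulated the direct and indirect versions on an underlying tree. A single weighted combination of the objectives was treated by Church and Current (1993), Kim et al. (1996) and Spoerhase (2010), the last in $O(n\log n)$ time.

Boffey (1998) observed that, when the facility must contain a given node, the optimal subtrees grow with the weight placed on cover. There are thus at most $n$ extreme efficient solutions, and he found them all in $O(n^2)$ time. He also questioned the restriction to an underlying tree, and proved NP-hardness for general networks. This leaves networks which are close to trees. Each weighted problem is still polynomially solvable on them, and one might expect the whole frontier to be so too. It will be shown that this is false.

Let $N=(V,E)$ be a connected simple undirected network on $n$ nodes, with arc lengths $d_e>0$, shortest path distances $d(u,v)$ and populations $c_v\ge0$. An anchor node $\mathcal A$ and one service distance $S\ge0$ are given. A *solution* is a subtree $T$ containing $\mathcal A$. Its *cost* $D(T)$ is its length, and its *cover* $C(T)$ is the population within distance $S$ of its nodes. Extending Boffey's notation, we call the problem of maximizing $C$ and minimizing $D$ MICTG$a$. Direct cover is the case $S=0$.

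The extreme efficient points in objective space correspond to the linear pieces of the *value function*

$$\varphi(\lambda)=\max_T\,\{\lambda C(T)-D(T)\},\qquad \lambda>0 .$$

We write $|\varphi|$ for the number of pieces and call it the *size of the frontier*. Convex piecewise linear functions satisfy

$$|\max\nolimits_i\varphi_i|\le\sum\nolimits_i|\varphi_i|,\qquad \Big|\sum\nolimits_i\varphi_i\Big|\le\sum\nolimits_i|\varphi_i|. \tag{1}$$

The closest earlier results come from parametric optimization. Fernández-Baca and Slutzki (1994) proved a polynomial bound at bounded treewidth for a wide class of problems, which includes direct cover. For shortest paths the worst case is $n^{\Theta(\log n)}$ pieces (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001), even in planar graphs (Gajjar and Radhakrishnan, 2019). Those examples need unbounded treewidth. We know of no earlier superpolynomial bound for covering trees at any fixed treewidth; the examples of sections 2 and 3 have treewidth two.

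A *$k$-fan* is a path on $k$ nodes (the *rim*) together with a *hub* joined to each of them by a *spoke*. *Series-parallel* will mean having no $K_4$ minor. Table 1 gives our results for networks with at most $n$ nodes drawn from a fixed class that is closed under taking minors. Logarithms are to base 2.

| The class | 2-connected members | All connected members |
|---|---|---|
| omits some fan | $n^{O(1)}$ | $n^{O(\log n/\log\log n)}$ |
| contains all fans, omits some planar graph | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| contains all planar graphs, omits some graph | $2^{n^{1/2+o(1)}}$ | $2^{n^{1/2+o(1)}}$ |
| contains all graphs | $2^{n^{1-o(1)}}$ | $2^{n^{1-o(1)}}$ |

**Table 1** Worst-case size of the frontier. The top right bound is attained by series-parallel networks with no cycle of more than ten arcs.

Fans are treated in the next section and networks with short cycles in section 3. Section 4 proves the matching upper bounds. Planar and general networks are dealt with in section 5, which completes the table.

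## 2 Fans

We begin with an auxiliary problem on nondecreasing sequences. Its optimal solution spells out the digits of the parameter, each digit being found with the help of copies of the more significant ones. This principle, and the use of quadratic weights, come from the shortest path constructions cited above. We give a direct proof of the form we need.

**Lemma 2.1.** *Let $m\ge2$, $q=2^m$ and $M=(q-1)^2$. There are functions $\alpha_k,\beta_k$ on $\{0,\dots,M\}$ such that*

$$\psi(t)=\max\Big\{\sum_{k=1}^M\big(\alpha_k(x_k)+t\beta_k(x_k)\big)\ :\ 0\le x_1\le\dots\le x_M\le M,\ x\text{ integer}\Big\}$$

*has at least $2^{m^2}$ pieces on $0<t<1$. Their values are dyadic rationals with $O(m^3)$ bits and absolute value at most $2^{O(m^2)}$.*

*Proof.* Consider first sequences of $M$ bits, divided into $q-1$ consecutive groups of $q-1$ bits. Let $s_{ia}$ be bit $a$ of group $i$, and put

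$$r_i=\sum_a s_{ia},\qquad y_i=r_1+\dots+r_i,\qquad u_i=\tfrac12(y_i^2-y_{i-1}^2)=r_iy_i-\tfrac12r_i^2 .$$

Group $i$ has *level* $\ell$ if $i$ is an odd multiple of $2^{\ell-1}$. For $1\le\ell\le m$ define

$$\Phi_\ell=\sum_{i\text{ of level }\ell}\Big[\sum_{a=1}^{q-1}(a-q^\ell t)s_{ia}+\sum_{p=1}^{\ell-1}q^{\ell-p}\big(u_{i+2^{p-1}}-u_{i-2^{p-1}}\big)\Big].$$

Choose digits $t_1,\dots,t_m\in\{0,\dots,q-1\}$ and set $t=\sum_p t_pq^{-p}+q^{-m}/2$. We claim that $(\Phi_1,\dots,\Phi_m)$ has a unique lexicographic minimizer, in which each group of level $\ell$ consists of $t_\ell$ ones followed by zeros.

Suppose that the groups of level less than $\ell$ have been fixed in this way. Let $i$ have level $\ell$, let $p<\ell$, and write $i^\pm=i\pm2^{p-1}$. Both $i^-$ and $i^+$ have level $p$, and all groups between them except $i$ have lower level. Hence

$$u_{i^+}-u_{i^-}=t_p(y_{i^+}-y_{i^-})=t_pr_i+\text{constant}.$$

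As a function of the remaining bits, therefore,

$$\Phi_\ell=\text{constant}+\sum_{i\text{ of level }\ell}\ \sum_a(a-\theta)s_{ia},\qquad \theta=q^\ell t-\sum_{p<\ell}q^{\ell-p}t_p .$$

Since $t_\ell<\theta<t_\ell+1$, this is least precisely when $s_{ia}=1$ for $a\le t_\ell$ and $s_{ia}=0$ otherwise. The claim follows by induction.

Now $|a-\theta|\ge q^{-m}$ and $|\Phi_\ell|\le2^{O(m^2)}$. So there is a power of two $\delta=2^{-O(m^2)}$ such that, at all $q^m$ chosen values of $t$, the sequence just described is the unique maximizer of $-\sum_\ell\delta^\ell\Phi_\ell$. These sequences are distinct, so the maximum has at least $q^m=2^{m^2}$ pieces.

It remains to change variables. Let $z_j$ be the sum of the first $j$ bits. Bit $j$ is $z_j-z_{j-1}$, and $y_i=z_{i(q-1)}$. The objective therefore has the form $\sum_{j=1}^Mf_j(z_j)$, with each $f_j(z)$ affine in $t$. Append $M$ further bits, put $f_j=0$ for $j=0$ and $j>M$, and require exactly $M$ ones in all. The maximum is unchanged.

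Such sequences correspond one-to-one with nondecreasing vectors $x$, where $x_k$ counts the ones before the $k$th zero. With $x_0=0$ and $x_{M+1}=M$, the objective becomes

$$\sum_{k=0}^M\ \sum_{z=x_k}^{x_{k+1}}f_{k+z}(z).$$

Each inner sum is a function of $x_{k+1}$ minus a function of $x_k$. Collecting terms gives $\alpha_k$ and $\beta_k$, of the stated sizes. ∎

On a fan, the condition $x_k\le x_{k+1}$ will say that two neighbouring spokes do not cover the same customer.

**Theorem 2.1.** *For every $m\ge2$ there is an instance of MICTGa on a fan with at most $2\cdot16^m$ nodes whose frontier has size at least $2^{m^2}$. Its data are rationals with $O(m^3)$ bits.*

*Proof.* Take $M$ as in Lemma 2.1, $S=(M+2)^2$ and $\eta=(M+1)^{-2}$. Place the following nodes on a line:

- *sites* $v_{kx}$ at $2kS+x$, of population $0$, for $1\le k\le M$ and $0\le x\le M$;
- *guards* $g_k$ at $(2k+1)S-\frac12$, of population $S$, for $1\le k\le M$;
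- *customers* $w_{ka}$ at $(2k+1)S+a-\frac12$, of population $\eta$, for $0\le k\le M$ and $1\le a\le M$.

The rim joins consecutive nodes by arcs whose lengths are the differences of position. The hub is $\mathcal A$ and has population $0$. Spokes to sites have length $M+1$, and other spokes have length $2S$. There are $2M^2+3M+1\le2\cdot16^m$ nodes.

Along the rim, each site is at least $S-M-\frac12$ from every guard and customer. Guards and customers are thus at least $S+\frac12$ from $\mathcal A$, and cannot be covered through the hub. It follows that the populated nodes covered by $v_{kx}$ are $g_k$ and the $M$ customers

$$w_{ka}\quad(a\le x),\qquad w_{k-1,a}\quad(a>x).$$

For any vector $x$, let $T_x$ be the star formed by the spokes to $v_{1x_1},\dots,v_{Mx_M}$. It costs $M(M+1)$ and covers every guard. It covers $M^2$ customers if $x$ is nondecreasing, and fewer otherwise.

Set $\lambda=1$ and ignore the customers for the moment. Every solution other than these stars is worse than they are by at least 1:

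- If it misses a guard, it loses $S\ge M(M+1)+1$ in cover.
- If it contains a guard or a customer, it costs more than $S$.
- Otherwise it contains, for each $k$, a spoke to some $v_{kx}$. It must also have a further arc, of length at least 1.

The total population of the customers is less than 1. So the optimal solutions at $\lambda=1$ are exactly the stars $T_x$ with $x$ nondecreasing, and all others are worse by at least $\eta$.

We now perturb the data. Define $\gamma_{0a}=0$ and $\gamma_{ka}=\gamma_{k-1,a}+\beta_k(a)-\beta_k(a-1)$. Moving from $v_{k,x-1}$ to $v_{kx}$ gains the customer $w_{kx}$ and loses $w_{k-1,x}$. Hence the sum of $\gamma$ over the customers covered by $v_{kx}$ is $\beta_k(x)$ plus a term independent of $x$.

Add $\varepsilon\gamma_{ka}$ to the population of $w_{ka}$, and add $\varepsilon\beta_k(x)-\varepsilon^2\alpha_k(x)$ to the length of the spoke to $v_{kx}$. For a sufficiently small power of two $\varepsilon=2^{-O(m^2)}$, the perturbed data are positive and each solution covers the same populated nodes as before. Moreover, only nondecreasing stars are optimal for $1\le\lambda\le1+\varepsilon$. These satisfy

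$$C(T_x)=C_0+\varepsilon\sum_k\beta_k(x_k),\qquad D(T_x)=D_0+\varepsilon\sum_k\beta_k(x_k)-\varepsilon^2\sum_k\alpha_k(x_k),$$

with $C_0$ and $D_0$ independent of $x$. Consequently

$$\varphi(1+\varepsilon t)=(1+\varepsilon t)C_0-D_0+\varepsilon^2\psi(t),\qquad 0<t<1,$$

and Lemma 2.1 applies. ∎

**Corollary 2.1.** *On fans with at most $n$ nodes the frontier can have size at least $n^{(1/16-o(1))\log n}$. No algorithm lists the frontier on fans in time polynomial in the length of the input.*

No complexity assumption is involved here, since the output itself is too long.

## 3 Networks With Short Cycles

A large fan has long cycles. We show next that a large frontier can also be produced with short cycles, by nesting blocks at cut nodes.

Fix $K\ge2$ and put $Q=2^K-1$. For $r\ge0$ and $\pi\in\{0,1\}$, let $\Lambda_{r\pi}=(2\mathbb Z+\pi)Q^{-r}$ and

$$P_{r\pi}(\lambda)=\max_{u\in\Lambda_{r\pi}}(2u\lambda-u^2)=\lambda^2-\operatorname{dist}(\lambda,\Lambda_{r\pi})^2 .$$

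This is an envelope of tangents to a parabola, and $P_{r0}$ has at least $Q^r/2$ pieces on $[1,2]$. The following identity refines two such envelopes by a factor $Q$. The folding behind it resembles the sawtooth approximation of a parabola in Yarotsky (2017).

**Lemma 3.1.** *For $r\ge1$ and $h=Q^{1-r}$,*

$$P_{r\pi}=\max_x\big\{(1-x)P_{r-1,0}+xP_{r-1,1}+x(1-x)h^2\big\},$$

*where $x$ ranges over the values $j/Q$ with $0\le j\le Q$ and $j\equiv\pi\pmod 2$.*

*Proof.* Let $\delta=\operatorname{dist}(\lambda,2h\mathbb Z)\in[0,h]$. Then $P_{r-1,0}=\lambda^2-\delta^2$ and $P_{r-1,1}=\lambda^2-(h-\delta)^2$, so the expression in braces is $\lambda^2-(\delta-xh)^2$. The set $\Lambda_{r\pi}$ is symmetric about both $0$ and $h$. Its distance from $\lambda$ therefore equals its distance from $\delta$, and the latter is attained at a point of $[0,h]$. Its points in $[0,h]$ are exactly the values $xh$. ∎

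The network below makes one choice of $j$ and transmits it to $K$ branches, each of which acts on one binary digit. Transmitting a choice by means of distances is a device familiar from hardness proofs for center problems (for example, Katsikarelis et al., 2019).

**Theorem 3.1.** *There are instances of MICTGa on series-parallel networks with at most $n$ nodes and no cycle of more than ten arcs whose frontier has size at least $n^{(1/4-o(1))\log n/\log\log n}$.*

*Proof.* Take $S=2$. We prove the following by induction on $r$. For every $\eta>0$ and all sufficiently small $\kappa>0$, there are instances $N_{r0}(\kappa)$ and $N_{r1}(\kappa)$ such that:

1. each has total population at most $\eta$, none of it within distance 2 of the anchor;
2. on $[1,2]$ their value functions are $\ell+\kappa P_{r0}$ and $\ell+\kappa P_{r1}$, with the same affine function $\ell$.

For $r=0$, use a path $\mathcal A,v,w$ with $d_{vw}=2$ and only $w$ populated. Take $(d_{\mathcal Av},c_w)=(4\kappa,4\kappa)$ for $\pi=0$, and $(\kappa,2\kappa)$ for $\pi=1$. On $[1,2]$ the value functions are $\kappa(4\lambda-4)=\kappa P_{00}$ and $\kappa(2\lambda-1)=\kappa P_{01}$.

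*The core.* For $r\ge1$, put $R=(K+2)Q$ and $L=(K+1)R+K$, and choose $\sigma>0$ with

$$K(Q+2)(L+1)\sigma\le\tfrac12\min(\eta,1).$$

Let $1\le k\le K$, $0\le j\le Q$ and $0\le i\le Q+1$, and write $j=\sum_k2^{k-1}j[k]$ in binary. The *core* has the following nodes:

- the anchor $\mathcal A$, *junctions* $b_0$ and $b_k$, and *ports* $p_{k0}$ and $p_{k1}$;
- *sites* $v_{kj}$, and also sites $v_{0j}$ for $j\equiv\pi\pmod2$;
- *customers* $w_{ki}$.

Each customer has population $\sigma(L+1)$ and the other nodes have none. The arcs are given in Table 2.

| Short arc | Length | Long arc | Length |
|---|---|---|---|
| $\mathcal Av_{0j}$ | $\sigma(R-Kj)$ | $v_{0j}b_0$ | $1+j\sigma$ |
| $\mathcal Ap_{k0}$ | $\sigma$ | $b_0w_{ki}$ | $1-(i-1)\sigma$ |
| $\mathcal Ap_{k1}$ | $\sigma$ | $v_{kj}b_k$ | $1-j\sigma$ |
| $p_{k,j[k]}v_{kj}$ | $\sigma(R+j)$ | $b_kw_{ki}$ | $1+i\sigma$ |

**Table 2** Arcs of the core

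Any three long arcs have total length greater than 2. A path site–junction–customer has length at least $2-Q\sigma$, and every short arc at a site has length at least $2Q\sigma$. So the anchor and the ports cover no customer, and a site covers customers only along two-arc paths. Explicitly, $v_{0j}$ covers those $w_{ki}$ with $i>j$, for every $k$, while $v_{kj}$ covers those $w_{ki}$ with $i\le j$.

For $j\equiv\pi$, let $T_j$ be the union of the paths of short arcs from $\mathcal A$ to $v_{0j},v_{1j},\dots,v_{Kj}$. It covers every customer and costs $\sigma L$. For $1\le\lambda\le2$, every other solution in the core is worse by at least $\sigma$:

- If it misses a customer, it loses at least $\sigma(L+1)$ and saves at most $\sigma L$.
- If it uses a long arc, it costs at least $1-Q\sigma\ge\sigma(L+1)$.
- Otherwise it covers $w_{1,Q+1}$, so it contains a site $v_{0j}$. Take the least such $j$. To cover $w_{kj}$ it must contain a site $v_{kj_k}$ with $j_k\ge j$. Its cost is a multiple of $\sigma$, and is at least $\sigma[R-Kj+\sum_k(1+R+j_k)]\ge\sigma L$, with equality only for $T_j$.

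*The attachments.* Apply the induction hypothesis with $\sigma/(10K)$ in place of $\eta$. At each port $p_{k\beta}$ attach, by its anchor, a copy of $N_{r-1,\beta}(\kappa2^{k-1}/Q)$. Also shorten each arc $\mathcal Av_{0j}$ by $\kappa x(1-x)h^2$, where $x=j/Q$ and $h=Q^{1-r}$. For small $\kappa$ these reductions total at most $\sigma/5$ and do not change what any solution covers. This defines $N_{r\pi}(\kappa)$, and property 1 holds.

By property 1, population in an attached copy can be covered only from that copy. Conversely, a copy covers nothing outside itself that its port does not. So a copy contributes nothing if its port is not in the solution, and at best its own value function if it is. The contributions of all copies total at most $2\sigma/5$.

Together with the reductions, these gains are nonnegative and less than $\sigma$. An optimal solution therefore still meets the core in some $T_j$. Apart from an affine function independent of $j$ and $\pi$, the best value for that $j$ is

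$$\kappa x(1-x)h^2+\kappa\sum_{k=1}^K\frac{2^{k-1}}{Q}P_{r-1,j[k]}=\kappa\big[x(1-x)h^2+(1-x)P_{r-1,0}+xP_{r-1,1}\big].$$

Lemma 3.1 now gives property 2.

*Shape and size.* Between $\mathcal A$ and $b_0$, the core is a parallel composition of two-arc paths and $K$ series-parallel branches. Within a branch, every path from $\mathcal A$ to $b_0$ has five arcs and every cycle has at most six. So no cycle of the core has more than ten arcs. Attachment at cut nodes preserves both properties.

The number of nodes satisfies $n_r\le2Kn_{r-1}+O(K2^K)$. With $r=\lfloor K/\log(2K)\rfloor$ this gives $n_r=O(K4^K)$, while the frontier of $N_{r0}(\kappa)$ has size at least $Q^r/2=2^{(1-o(1))K^2/\log K}$. Finally take $K=(\frac12-o(1))\log n$. ∎

## 4 Upper Bounds

It is convenient to allow a more general objective. Fix an order on the nodes. The *server* $s_T(v)$ is the node of $T$ nearest to $v$, the earliest being taken in a tie. Thus $s_T(v)=v$ exactly when $v\in T$, and the triangle inequality gives

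$$s_T(x)=s_T(v)\quad\text{if $x$ lies on a shortest path from $v$ to $s_T(v)$.} \tag{2}$$

In a *generalized instance* the value of $T$ is $\sum_vg_v(s_T(v))-D(T)$, where each $g_v(u)$ is an affine function of $\lambda$ or is $-\infty$. (The constant $-\infty$ counts as one piece.) This includes MICTG$a$ and Boffey's model in which cover is attenuated by distance. It also allows a node to be forced into, or out of, the solution. The three theorems of this section concern generalized instances.

We use divide and conquer, as in Gusfield (1980) and Fernández-Baca and Slutzki (1994). The arcs of a solution are directed towards $\mathcal A$, so that each of its other nodes has one *out arc*.

**Definition 4.1.** Let $F\subseteq E$. A node is *internal* to $F$ if it is not $\mathcal A$ and all its arcs are in $F$. The other nodes incident with $F$ form the *boundary* $\partial F$. The *signature* of $T$ on $F$ records, for each $x\in\partial F$:

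(a) the server of $x$;

(b) whether $x$ has an out arc in $F$ and, if so, the next node of $\partial F$ on its path to $\mathcal A$.

The *value of $T$ on $F$* is the sum of $g_v(s_T(v))$ over the internal nodes, less the length of the arcs of $T$ in $F$. Let $\varphi_{F,\tau}$ be the maximum of this value over solutions with signature $\tau$, and put $b(F)=\max_\tau|\varphi_{F,\tau}|$.

Note that $|\varphi|\le b(E)$, and that $b(F)\le2n^2$ when $F$ is a single arc.

**Lemma 4.1.** *Let $T$ and $T'$ have the same signature on $F$. Then the arcs of $T'$ in $F$ and those of $T$ outside $F$ form a solution $T''$. Its servers are those of $T'$ at nodes internal to $F$, and those of $T$ elsewhere. It has the same signature as $T$ on every arc set which contains $F$ or is disjoint from $F$.*

*Proof.* Let $U$ consist of the internal nodes in $T'$ and the noninternal nodes in $T$. By (a), all chosen arcs have both ends in $U$. By (b), every node of $U\setminus\{\mathcal A\}$ has exactly one chosen out arc. From an internal node these arcs lead to $\partial F$. From a noninternal node they visit the same noninternal nodes, in the same order, as in $T$. Hence they always lead to $\mathcal A$, and $T''$ is a tree on $U$.

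The common server of $x\in\partial F$ in $T$ and $T'$ belongs to $U$, and $U\subseteq V(T)\cup V(T')$. So it also serves $x$ in $T''$.

Let $v$ be noninternal. If $s_T(v)$ is noninternal, it belongs to $U$. Otherwise a shortest path to it from $v$ meets $\partial F$, so by (2) it serves a boundary node and again belongs to $U$. In the same way $s_{T''}(v)\in T$. The two servers are therefore equal. For internal $v$, argue likewise with $T'$, according to whether or not the server is incident with $F$.

Finally, the boundary nodes of the arc sets in the last assertion are not internal to $F$. Their servers and their order along paths to $\mathcal A$ are thus unchanged. Their out arcs can change only from one arc of $F$ to another. ∎

Call a partition of $F$ into $F_1,\dots,F_r$ a *split*. Its *width* is $|\bigcup_i\partial F_i|$. It is a *chain* if $\partial F_i=\{z_{i-1},z_i\}$ for distinct nodes $z_0,\dots,z_r$, of which $z_1,\dots,z_{r-1}$ are internal to $F$. A chain may have large width, but the connectedness of solutions keeps it inexpensive.

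**Lemma 4.2.** *We have $b(F)\le J\sum_ib(F_i)$, where $J=n^{3w}$ for a split of width $w$, and $J=n^8$ for a chain.*

*Proof.* Consider the solutions with a given list $(\tau_1,\dots,\tau_r)$ of signatures on the parts. The list determines the signature on $F$. The value on $F$ is the sum of the values on the parts, plus terms for nodes of $\bigcup_i\partial F_i$ which are fixed by the list. By repeated use of Lemma 4.1, the parts can be optimized independently. The best value for the list is thus $\sum_i\varphi_{F_i,\tau_i}$ plus those fixed terms. By (1), it suffices to show that at most $J$ lists occur.

A list is determined by giving, for each node of $\bigcup_i\partial F_i$, its server, its out arc if any, and its next boundary node in the part containing that arc. This gives at most $n^{3w}$ lists.

In a chain, a node $z_i\in T$ with $0<i<r$ leads either to $z_{i-1}$ or to $z_{i+1}$. Since $T$ has no cycle, those of the first kind form an initial segment $z_1,\dots,z_a$, and those of the second kind form a final segment $z_{a'},\dots,z_{r-1}$. Either segment may be empty. These nodes serve themselves.

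The nodes $z_{a+1},\dots,z_{a'-1}$, if any, are outside $T$, as are the parts between them. By (2), each of them is served by whichever of $s_T(z_{a+1})$ and $s_T(z_{a'-1})$ it prefers. So the list is determined by $a$, $a'$, these two servers, the servers of $z_0$ and $z_r$, and whether $z_0$ and $z_r$ have out arcs in $F$. There are at most $4n^6\le n^8$ possibilities. ∎

It follows that if $E$ can be reduced to single arcs in $H$ rounds of splits, each a chain or of width at most $w$, then

$$|\varphi|\le 2n^2|E|\,n^{(3w+8)H}. \tag{3}$$

**Theorem 4.1.** *On networks of treewidth $k\ge1$, $|\varphi|\le n^{O(k\log n)}$, with an absolute implied constant.*

*Proof.* There is a rooted tree decomposition of width at most $3k+2$ and depth $O(\log n)$ (Bodlaender, 1989). Assign each arc to a bag containing its ends. The arcs assigned at or below a bag split into the corresponding sets for its children and the single arcs assigned to the bag itself. All boundaries of these parts lie in that bag together with $\mathcal A$. Now apply (3). ∎

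It may be noted that, for fixed $k$, one weighted problem of MICTG$a$ is solvable in polynomial time. Label each node with a proposed server and a rank in $\{1,\dots,n\}$, with $\mathcal A$ serving itself. Each $v\ne\mathcal A$ also points to a neighbour of lower rank. That neighbour must serve itself if $v$ does, and must otherwise have the same server as $v$. The self-serving nodes and their pointers then form a solution containing all proposed servers, and by (2) every solution arises with its true servers. There are at most $n^3$ labels and constraints only along arcs, so standard dynamic programming takes $n^{O(k)}$ operations.

We turn to networks with no large fan, beginning with a single block.

**Theorem 4.2.** *For every $k$ there is a constant $c$ such that $|\varphi|\le n^c$ on every 2-connected network with no $k$-fan minor.*

*Proof.* We use the decomposition of Tutte (1966). A 2-connected graph is assembled by 2-sums from a tree of *skeletons*. Each skeleton is a minor of the graph, and is a cycle, a bond (three or more parallel arcs) or a simple 3-connected graph. No two cycles are adjacent in this tree, nor are two bonds.

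Root the tree at the skeleton containing an arc $e_0\in E$ incident with $\mathcal A$. The *reference arc* of a skeleton $t$ is $e_0$ if $t$ is the root, and otherwise the virtual arc shared with its parent. Its ends are the *poles* of $t$. Let $F_t$ be the set of arcs of $E\setminus\{e_0\}$ lying in $t$ or its descendants. Then $\partial F_t$ is the pair of poles. Each other arc of $t$ represents a single arc of $E$ or the set belonging to a child.

First, $F_t$ can be reduced to these represented sets in a bounded number of rounds. A bond needs one split of width 2, and a cycle needs one chain. For the remaining case we use Ding et al. (2016, Proposition 3.8): there is $f(k)$ such that every 3-connected graph with a path of length $f(k)$ has a minor which is a wheel with $k$ rim nodes. That wheel contains a $k$-fan, so a depth-first search tree of our skeleton has depth less than $f(k)$. Its paths from the root are the bags of a tree decomposition. Splitting as in Theorem 4.1 takes at most $f(k)$ rounds, with width at most $f(k)+2$.

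Second, the tree of skeletons has bounded depth. Suppose that it has a descending path $t_1,\dots,t_{8k+1}$, and call $F_{t_i}\setminus F_{t_{i+1}}$ *layer $i$*. Distinct layers meet only at poles of these skeletons.

In $t_i$, some cycle contains both the reference arc and the arc representing $F_{t_{i+1}}$. Deleting these two arcs from the cycle gives two disjoint, possibly trivial, paths from the poles of $t_i$ to those of $t_{i+1}$. Realize them within layer $i$, and concatenate over all layers to obtain disjoint paths $P$ and $P'$. Two observations apply:

- If $t_i$ is not a cycle, it stays connected when the same two arcs are deleted. Layer $i$ then contains a *rung*, that is, a path from $P$ to $P'$ with no inner node on either.
- If $t_i$ is not a bond, its pair of poles differs from that of $t_{i+1}$. Layer $i$ then contains an arc of $P\cup P'$.

Any two consecutive layers thus contain both a rung and an arc of $P\cup P'$. Our $8k$ layers supply $2k$ internally disjoint rungs, with such an arc between each rung and the next. On one of the two paths, the rungs therefore have at least $k$ distinct ends. Contracting the other path gives a $k$-fan minor, a contradiction.

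After $e_0$ has been split off, (3) now applies with $H$ and $w$ bounded in terms of $k$. ∎

Cut nodes allow blocks to be nested, as in section 3. The next result shows that the construction there is best possible, apart from the constant in the exponent.

**Theorem 4.3.** *For fixed $k$, $|\varphi|\le n^{O(\log n/\log\log n)}$ on connected networks with no $k$-fan minor.*

*Proof.* Fix $n\ge4$ and put $K=\lceil\log n\rceil$. For real $\nu\le n-1$, let $B(\nu)$ be the largest value of $|\varphi|$ on such networks with at most $\nu$ nodes besides the anchor. Then $B(\nu)=1$ for $0\le\nu<1$. We prove that

$$B(\nu)\le n^{O(1)}B(\nu/K), \tag{4}$$

from which the theorem follows after $O(\log n/\log K)$ iterations.

The *top* of a block is its node nearest to $\mathcal A$, and its *weight* is the number of its other nodes. The blocks form a rooted tree under a dummy root block $\{\mathcal A\}$, with total weight at most $\nu$. Repeatedly take a lowest nonroot block whose remaining subtree has weight greater than $\nu/K$, mark it, and detach that subtree. At most $K$ blocks are marked. Finally, mark the root.

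The network is now divided into at most $K+1$ *zones*. Each consists of a marked block with *branches* hanging from its nodes, and each branch has weight at most $\nu/K$.

Fix which tops of marked blocks belong to the solution. At most $2^K\le2n$ patterns occur. Call a zone *active* if its top belongs to the solution. A solution with the given pattern is an independent choice, in every active zone, of a subtree which contains the top and respects the pattern.

Nodes of an active zone are served from within that zone. Every other node hangs from a node $x\notin T$ of an active zone and has the same server as $x$, so its function $g$ may be added to $g_x$. The pattern itself is enforced by values $-\infty$. Counting each shared node once, the best value for the pattern is a sum of at most $K+1$ value functions of generalized instances on zones.

Consider one zone, and a branch $Y$ hanging at $x$. If $x\notin T$, the contribution of $Y\setminus\{x\}$ is determined by the server of $x$ and can be included in $g_x$. If $x\in T$, its best contribution is the value function $\varphi_Y$ of the branch anchored at $x$, omitting the term for $x$. This has at most $B(\nu/K)$ pieces.

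The breakpoints of all the $\varphi_Y$ divide the $\lambda$-axis into at most $nB(\nu/K)$ intervals. On each interval, every $\varphi_Y$ is affine or $-\infty$, and can be added to the appropriate $g_x(x)$. What remains is a generalized instance on the marked block. It has $n^{O(1)}$ pieces, by Theorem 4.2, or trivially if the block is a node or an arc.

By (1), then, $B(\nu)\le 2n(K+1)\cdot n^{O(1)}\cdot nB(\nu/K)$, which is (4). ∎

## 5 Extensions

For planar and general networks, large frontiers arise even with direct cover, and can be obtained from standard reductions. The use of faces to secure connectivity follows Garey and Johnson (1977).

**Theorem 5.1.** *With $S=0$, the frontier can have size $2^{n^{1-o(1)}}$ on 2-connected networks with at most $n$ nodes, and size $2^{n^{1/2-o(1)}}$ on 2-connected planar networks with at most $n$ nodes.*

*Proof.* There is a Boolean circuit with $m^{1+o(1)}$ gates which squares an $m$-bit integer $x$ (Schönhage and Strassen, 1971). Express its gates by clauses of at most three literals. In the planar case, also apply the crossover construction of Lichtenstein (1982). This gives a formula of at most quadratic size, with planar incidence graph, whose satisfying assignments restrict to exactly those of the original.

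Form a graph $G$ as follows. Replace each variable by an even cycle whose vertices are labelled alternately true and false, with a pair for each occurrence. Replace each clause by a clique with one vertex per literal, and join that vertex to a cycle vertex carrying the satisfying label. This preserves planarity.

A vertex cover needs half of every cycle and all but one vertex of every clique. The covers meeting this bound select one label in each cycle, and the assignments so selected are exactly the satisfying ones. We can therefore give the vertices weights $\alpha_v+\lambda\beta_v$, using one true vertex for each input and output bit, so that a minimum cover representing $x$ has weight

$$2u(\lambda-1)-u^2,\qquad u=x/2^m .$$

These lines are tangents to $(\lambda-1)^2$, so their maximum $\psi$ has $2^m$ pieces on $[1,2]$. All minimum covers have equal size. We may thus add a common constant to make every $\alpha_v$ and $\beta_v$ positive, which changes $\psi$ only by an affine function.

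The network consists of the vertices of $G$ and three kinds of *terminal*:

- one for each edge of $G$, joined to its ends by unit arcs;
- one for each face, joined to the vertices of that face by unit arcs (in the nonplanar case, a single such terminal joined to all vertices);
- one for each vertex $v$, joined to $v$ by a unit arc, and to one face terminal adjacent to $v$ by an arc of length $1+\varepsilon\alpha_v$.

It is planar if $G$ is. The anchor is a face terminal. Vertex $v$ has population $\varepsilon\beta_v$, and each terminal has population greater than the total length of the network.

For $1\le\lambda\le2$ an optimal solution contains all terminals, so its vertices from $G$ form a vertex cover $U$. Conversely, any vertex cover connects the edge and face terminals by unit arcs, since two faces sharing an edge are both adjacent to its covered end. The cheapest tree on $U$ and the terminals costs a constant plus $|U|+\varepsilon\sum_{v\notin U}\alpha_v$. Up to an affine function independent of $U$, its value is

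$$-|U|+\varepsilon\sum_{v\in U}(\alpha_v+\lambda\beta_v).$$

For small $\varepsilon$, then, $\varphi-\varepsilon\psi$ is affine on $[1,2]$.

The network has $m^{1+o(1)}$ nodes, or at most $m^{2+o(1)}$ in the planar case. It can be made 2-connected, retaining planarity, by adding arcs too long to be used when $\lambda\le2$. ∎

**Corollary 5.1.** *The bounds in Table 1 hold for MICTGa on every minor-closed class, with constants depending on the class. In particular, the frontier is polynomially bounded over the 2-connected members of the class if and only if the class omits some fan.*

*Proof.* The first row follows from Theorems 4.2 and 4.3. Series-parallel graphs with no cycle of more than ten arcs form a minor-closed class which omits the 10-fan, and Theorem 3.1 shows that the top right bound is attained there.

A minor-closed class omitting a planar graph has bounded treewidth (Robertson and Seymour, 1986). Since the fans of Theorem 2.1 are 2-connected, Theorems 2.1 and 4.1 give the second row.

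A minor-closed class omitting some graph has treewidth $O(\sqrt n)$ (Alon et al., 1990). Theorem 4.1 then gives the bound $2^{O(\sqrt n\log^2n)}$, which with Theorem 5.1 yields the third row.

Finally, an efficient point is determined by the node set of its subtree, so there are at most $2^n$ of them. Theorem 5.1 completes the last row. ∎

## 6 Conclusion

The linear bound on the frontier of the anchored indirect problem depends strongly on the underlying network being a tree. Joining one node to a path raises the worst case to $n^{\Theta(\log n)}$, and series-parallel networks with cycles of at most ten arcs give $n^{\Theta(\log n/\log\log n)}$. On both families each weighted problem is polynomially solvable and the frontier for direct cover has polynomial size. Hutson and ReVelle expected indirect cover to be the harder model, and in this respect it is.

For 2-connected networks, the minor-closed classes with a polynomial frontier have been identified exactly. With cut nodes, we have not determined which of the classes omitting a fan have a polynomial frontier. The constants in the exponents are also open. Finally, our examples use finely adjusted data, and say nothing about the size of the frontier on typical instances.
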